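\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bU}{\mathbf{U}}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}

\title{Pairwise Degraded Compound MIMO Broadcast Channels:\\
The Group Sizes for Which Gaussian Superposition Is Always Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the real aligned Gaussian multiple-input multiple-output (MIMO)
broadcast channel under a covariance constraint, where each message is
intended for a finite group of receivers, and every receiver is degraded
with respect to every receiver of the preceding group. The known converses
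also require a fictitious receiver between any two consecutive groups. We
remove this requirement wherever the weaker group has at most two
receivers, for any number of antennas and groups. This is sharp: Gaussian
superposition coding achieves the capacity region of all channels with
given group sizes if and only if no group of two or more receivers is
immediately followed by a group of three or more. For arbitrary group
sizes, it loses at most $0.27$ bits per antenna and message. A loss linear
in the number of antennas occurs on a family of high-dimensional channels,
even when the Gaussian inputs may be correlated over time.
\end{abstract}

\section{Introduction}

In the compound Gaussian multiple-input multiple-output (MIMO) broadcast
channel, each message must be decoded by a whole group of receivers. We
call the channel \emph{pairwise degraded} if every receiver is noisier
than every receiver of the preceding group. Receivers within a group need
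not be comparable. When each group has one member, this is the degraded
Gaussian MIMO broadcast channel, for which Gaussian superposition coding
is optimal~\cite{WSS}.

Reference~\cite{EU} proves the latter fact in two steps. First, to an
arbitrary input and auxiliary random variable, it attaches a covariance
matrix that reproduces the conditional output entropy of the weak
receiver. Secondly, it shows that the same matrix bounds the conditional
output entropy of the strong receiver. The matrix does not depend on the
strong receiver, so it serves any number of them at once. It does depend
on the weak receiver. This raises the question that we answer here: how
many weak receivers can one covariance matrix serve?

Reference~\cite{WLSSV} obtains the capacity region for two groups under an
additional hypothesis, namely that a \emph{fictitious receiver} can be
placed between them. Reference~\cite{CL} extends this result to more
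groups. The hypothesis does not follow from pairwise
degradedness~\cite{WLSSV}, and it can fail with two receivers in each
group. It is observed in~\cite{EUc} that the pairwise order may be the
more natural definition, but that the fictitious receiver is what supplies
the auxiliary random variable of the converse. Similarly, the conditions
for the optimality of superposition coding in~\cite{SV} single out a
receiver that is comparable with the rest of its group.

Here, we show that two weak receivers can always be served, whatever the
number of strong receivers. On the other hand, three weak receivers cannot
always be served, even against two strong ones. These facts determine all
sequences of group sizes for which Gaussian superposition coding is always
optimal. For the remaining sizes we do not find the capacity region, but
we approximate it to within $1/(2e)$ nats per antenna. We also construct a
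channel on which a non-Gaussian input outperforms Gaussian superposition
coding over any number of channel uses. Parallel copies of this channel
show that the linear order of the gap is correct.

Our converse rests on a subadditivity inequality in which the two halves
of a block are conditioned on the outputs of two \emph{different} weak
receivers, in the spirit of the auxiliary random variables of Csisz\'ar
and K\"orner~\cite{CK}. We combine it with two known techniques. The first
is the rotation argument of Lieb~\cite{Lieb}, in the form given by Geng
and Nair~\cite{GN}. The second is its use by Lau, Nair and Yao~\cite{LNY}
to exclude spurious local maximizers. Our non-Gaussian input is a cubic
perturbation of the kind used for scalar channels by Abbe and
Zheng~\cite{AZ}.

\section{Channel Model and Main Results}

There are $L$ groups, and group $l$ has $J_l\geq 1$ receivers with outputs
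\begin{align}
Y_{lj}=X+N_{lj},\qquad j=1,\ldots,J_l
\end{align}
where $X\in\mathbb{R}^n$, and $N_{lj}$ is Gaussian with covariance matrix
$\Sigma_{lj}\succ 0$, independent over time. Throughout, the channel is
pairwise degraded, i.e.,
\begin{align}
\Sigma_{lj}\preceq\Sigma_{l+1,k}\qquad\text{for all } l<L
\text{ and all } j,k \label{pairwise}
\end{align}
The messages $W_1,\ldots,W_L$ are independent and uniform, and every
receiver of group $l$ must decode $W_l$. A code of length $m$ must satisfy
$\frac1m\sum_i\E[X_iX_i^\top]\preceq S$, where $S\succ0$. The capacity
region is denoted by $\cC$. Logarithms are natural, $\|\cdot\|$ is the
Frobenius norm, and $g(\Sigma)=\frac12\log|2\pi e\Sigma|$.

Let $\cA$ be the set of chains
$A=(0=A_0\preceq A_1\preceq\cdots\preceq A_L=S)$, and define
\begin{align}
r_{lj}(A)=\frac12\log\frac{|A_l+\Sigma_{lj}|}{|A_{l-1}+\Sigma_{lj}|}
\end{align}
The Gaussian region $\cG$ consists of the tuples with
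$0\leq R_l\leq\min_j r_{lj}(A)$ for all $l$, for some $A\in\cA$.
Superposition coding and successive decoding give $\cG\subseteq\cC$.

A fictitious receiver between groups $l$ and $l+1$ is a matrix
$\Sigma_l^*$ with $\Sigma_{lj}\preceq\Sigma_l^*\preceq\Sigma_{l+1,k}$ for
all $j,k$. For example, the matrices
\begin{align}
\Sigma_{11},\Sigma_{12}=\begin{pmatrix}4&\pm3\\ \pm3&4\end{pmatrix},\qquad
\Sigma_{21}=\begin{pmatrix}13&0\\0&5\end{pmatrix},\qquad
\Sigma_{22}=\begin{pmatrix}5&0\\0&13\end{pmatrix}
\end{align}
satisfy (\ref{pairwise}) but admit no fictitious receiver, since its trace
would be at least $14$ and at most $10$. Our first result covers such
channels.

\begin{Theo}\label{thm:cap}
Suppose that for each $l<L$, either $J_{l+1}\leq2$, or there is a
fictitious receiver between groups $l$ and $l+1$. Then $\cC=\cG$.
\end{Theo}

For the negative results, we introduce two larger regions for $L=2$. Take
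$mn\times mn$ matrices $0\preceq K\preceq K'$ such that the average of the
$m$ diagonal blocks of $K'$ is at most $S$. Gaussian superposition coding
over $m$ channel uses achieves
\begin{align}
R_1\leq\min_j\frac1{2m}\log
\frac{|K+I_m\otimes\Sigma_{1j}|}{|I_m\otimes\Sigma_{1j}|},\qquad
R_2\leq\min_k\frac1{2m}\log
\frac{|K'+I_m\otimes\Sigma_{2k}|}{|K+I_m\otimes\Sigma_{2k}|}
\label{spacetime}
\end{align}
Let $\cG_\infty$ be the closure of the set of these rate pairs over all
$m,K,K'$. Let $\cG_{\rm ts}$ be defined likewise with block diagonal
$K,K'$, which corresponds to time sharing with power control. Then
$\cG\subseteq\cG_{\rm ts}\subseteq\cG_\infty\subseteq\cC$.

\begin{Theo}\label{thm:class}
Fix $J_1,\ldots,J_L$. We have $\cC=\cG$ for every $n$, every $S$ and every
pairwise degraded channel with these group sizes if and only if there is
no $l$ with $J_l\geq2$ and $J_{l+1}\geq3$. Moreover, there is a channel
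with $L=2$, $(J_1,J_2)=(2,3)$ and $n=60$ for which
$\cG_{\rm ts}\neq\cG_\infty$.
\end{Theo}

\begin{Theo}\label{thm:gap}
(a) For every pairwise degraded channel, if $(R_1,\ldots,R_L)\in\cC$, then
\begin{align}
\Big(\big(R_1-\tfrac{n}{2e}\big)^+,\ldots,
\big(R_{L-1}-\tfrac{n}{2e}\big)^+,R_L\Big)\in\cG
\end{align}
(b) There is a constant $c>0$ with the following property. For every $n$
divisible by $768$, there are a pairwise degraded channel with $L=2$ and a
nonnegative pair $(R_1,R_2)\notin\cG_\infty$ such that
$(R_1+cn,R_2+cn)\in\cC$.
\end{Theo}

In proving Theorems~\ref{thm:cap} and~\ref{thm:gap}(a), we assume that the
order in (\ref{pairwise}) is strict. This loses nothing. Subtracting
$(L-l)\epsilon I$ from $\Sigma_{lj}$ and $\Sigma_l^*$ preserves the
hypotheses and can only enlarge $\cC$, and the conclusions pass to the
limit $\epsilon\to0$ because $\cA$ is compact.

\section{Proof of Theorem~\ref{thm:cap}}

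\subsection{Background}

Fix weights $\nu_{lj}\geq0$, and let $\nu_l=\sum_j\nu_{lj}$. For an input
block $X$ of any length with finite second moment, and a random variable
$U$ such that $(U,X)$ is independent of the noises, define
\begin{align}
s_l(X|U)=\sum_j\nu_{lj}h(Y_{lj}|U)-\sum_k\nu_{l+1,k}h(Y_{l+1,k}|U)
\end{align}
We call $\bU=(U_1,\ldots,U_{L-1})$ \emph{nested} if each $U_{l+1}$ is a
function of $U_l$. We set
\begin{align}
s(X|\bU)=\sum_{l=1}^{L-1}s_l(X|U_l),\qquad s^*(S)=\sup s(X|\bU)
\label{sstar}
\end{align}
where the supremum is over single-letter inputs with
$\E[XX^\top]\preceq S$ and nested $\bU$ with values in Polish spaces. The
function $s^*$ is finite and nondecreasing. It is also concave, since a
time sharing variable can be included in every $U_l$.

The following compactness statement is proved in Appendix~\ref{app}.
Results of this type for one auxiliary random variable appear
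in~\cite{GN}.

\begin{Lem}\label{lem:exist}
The supremum in (\ref{sstar}) is attained.
\end{Lem}

We also need the vector form of the Kac--Bernstein theorem.

\begin{Lem}[\!\!\cite{GO,GN}]\label{lem:KB}
Let $X_1,X_2$ be independent random vectors. If $X_1+X_2$ and $X_1-X_2$
are independent, then $X_1$ and $X_2$ are Gaussian, possibly degenerate,
with the same covariance matrix.
\end{Lem}

\subsection{The Subadditivity Inequality}

We attach two covariance matrices $\Phi_l,\Theta_l$ to each $l<L$. Start
from $\Theta_L=\sum_j\Sigma_{Lj}$, and for $l=L-1,\ldots,1$ set
\begin{align}
(\Phi_l,\Theta_l)=
\begin{cases}
(\Sigma_{l+1,1},\ \Sigma_{l+1,J_{l+1}}) & \text{if } J_{l+1}\leq2\\
(\Sigma_l^*,\ \Theta_{l+1}) & \text{otherwise}
\end{cases}
\end{align}
By (\ref{pairwise}) and induction, these matrices have three properties.
\begin{enumerate}
\item[(i)] Each $\Sigma_{lj}$ satisfies $\Sigma_{lj}\preceq\Phi_l$ and
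$\Sigma_{lj}\preceq\Theta_l$.
\item[(ii)] Each $\Sigma_{l+1,k}$ equals $\Phi_l$, equals $\Theta_l$, or
satisfies $\Phi_l\preceq\Sigma_{l+1,k}\preceq\Theta_l$.
\item[(iii)] Both $\Phi_l$ and $\Theta_l$ are nondecreasing in $l$.
\end{enumerate}
Split an input block into two parts $X',X''$. Let $Y'_\Sigma$ and
$Y''_\Sigma$ denote their outputs under noise of per-letter covariance
$\Sigma$, the noises of the two parts being independent. By (iii), we can
realize $(Y'_{\Phi_l})_l$ and $(Y''_{\Theta_l})_l$ by adding independent
noise increments. Given a nested $\bU$, define the nested variables
\begin{align}
U_l'=(U_l,Y''_{\Theta_l},\ldots,Y''_{\Theta_{L-1}}),\qquad
U_l''=(U_l,Y'_{\Phi_l},\ldots,Y'_{\Phi_{L-1}})
\end{align}

\begin{Lem}\label{lem:sub}
We have
\begin{align}
s(X',X''|\bU)\leq s(X'|\bU')+s(X''|\bU'')
-\sum_{l=1}^{L-1}(\nu_{l+1}-\nu_l)\,I(Y'_{\Phi_l};Y''_{\Theta_l}|U_l)
\label{sub}
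\end{align}
\end{Lem}

\noindent\emph{Proof.} Fix $l$, and write
$\iota(\Sigma,\Theta)=I(Y'_\Sigma;Y''_\Theta|U_l)$. If
$\Sigma\preceq\tilde\Sigma$ and $\Theta\preceq\tilde\Theta$, we can arrange
that $Y'_{\tilde\Sigma}\to Y'_\Sigma\to Y''_\Theta\to Y''_{\tilde\Theta}$
is a Markov chain given $U_l$. The chain rule then yields
\begin{align}
\iota(\Sigma,\Theta)-\iota(\Sigma,\tilde\Theta)-\iota(\tilde\Sigma,\Theta)
+\iota(\tilde\Sigma,\tilde\Theta)
=I(Y'_\Sigma;Y''_\Theta|U_l,Y'_{\tilde\Sigma},Y''_{\tilde\Theta})\geq0
\label{rect}
\end{align}
Next, define
\begin{align}
\Delta(\Sigma)=\iota(\Sigma,\Sigma)-\iota(\Sigma,\Theta_l)
-\iota(\Phi_l,\Sigma)+\iota(\Phi_l,\Theta_l)
\end{align}
For every $\Sigma\succ0$, we have
\begin{align}
h(Y'_\Sigma,Y''_\Sigma|U_l)
&=h(Y'_\Sigma|U_l)+h(Y''_\Sigma|U_l)-\iota(\Sigma,\Sigma)\\
&=h(Y'_\Sigma|U'_l)+h(Y''_\Sigma|U''_l)+\iota(\Phi_l,\Theta_l)
-\Delta(\Sigma) \label{ident}
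\end{align}
where (\ref{ident}) holds because $U_l'$ amounts to
$(U_l,Y''_{\Theta_l})$ together with independent noise, and similarly for
$U_l''$. Property (i) and (\ref{rect}) give $\Delta(\Sigma_{lj})\geq0$.
Furthermore, $\Delta(\Phi_l)=\Delta(\Theta_l)=0$ by cancellation, whether
or not these two matrices are comparable. If
$\Phi_l\preceq\Sigma\preceq\Theta_l$, then (\ref{rect}) gives
$\Delta(\Sigma)\leq0$. Hence $\Delta(\Sigma_{l+1,k})\leq0$ by (ii).
Inserting (\ref{ident}) into $s_l$ and summing over $l$ proves
(\ref{sub}). \hfill$\Box$

\subsection{The Converse}

Let $F(A)=\sum_{l,j}\nu_{lj}r_{lj}(A)$. We call $A\in\cA$
\emph{stationary} if $\langle\nabla F(A),B-A\rangle\leq0$ for all
$B\in\cA$.

\begin{Lem}\label{lem:stat}
If $A$ is stationary, then $\sum_l\nu_lR_l\leq F(A)$ for all
$(R_1,\ldots,R_L)\in\cC$.
\end{Lem}

\noindent\emph{Proof.} We use induction on $L$. For $L=1$, the claim is
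the single-user converse. Let $L\geq2$, and assume first that
$\nu_1<\cdots<\nu_L$. Write $F(A)=c_\nu+\Psi(A)$, where
\begin{align}
c_\nu&=\sum_j\nu_{Lj}\,g(S+\Sigma_{Lj})-\sum_j\nu_{1j}\,g(\Sigma_{1j})\\
\Psi(A)&=\sum_{l=1}^{L-1}\Big[\sum_j\nu_{lj}\,g(A_l+\Sigma_{lj})
-\sum_k\nu_{l+1,k}\,g(A_l+\Sigma_{l+1,k})\Big]
\end{align}
For a sequence of reliable codes, put $U_l=(W_{l+1},\ldots,W_L)$ for
$0\leq l\leq L$. Then
\begin{align}
m\sum_l\nu_lR_l-o(m)
&\leq\sum_{l,j}\nu_{lj}\big[h(Y_{lj}^m|U_l)-h(Y_{lj}^m|U_{l-1})\big]
\label{fano}\\
&\leq mc_\nu+s(X^m|\bU) \label{maxent}\\
&\leq mc_\nu+\sum_{i=1}^m s^*\big(\E[X_iX_i^\top]\big) \label{single}\\
&\leq mc_\nu+ms^*(S) \label{conc}
\end{align}
where (\ref{fano}) is Fano's inequality, (\ref{maxent}) uses
$h(Y_{Lj}^m)\leq mg(S+\Sigma_{Lj})$ and
$h(Y_{1j}^m|U_0)\geq mg(\Sigma_{1j})$, (\ref{single}) follows by applying
Lemma~\ref{lem:sub} repeatedly, and (\ref{conc}) holds since $s^*$ is
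concave and nondecreasing. It remains to show that $s^*(S)=\Psi(A)$.

We first show that $s^*(S)=\Psi(B)$ for some $B\in\cA$. Take a maximizer
from Lemma~\ref{lem:exist}, and subtract its mean. Let $X_1,X_2$ be the
inputs of two independent copies, and let $U_l$ be the pair of their $l$th
auxiliary variables. Put $X'=(X_1+X_2)/\sqrt2$ and
$X''=(X_1-X_2)/\sqrt2$. This orthogonal map preserves entropy and the law
of the noise, so $s(X',X''|\bU)=2s^*(S)$. The first two terms on the right
of (\ref{sub}) are each at most $s^*(S)$. Therefore, all the mutual
information terms in (\ref{sub}) vanish. Since Gaussian characteristic
functions have no zeros, $X'$ and $X''$ are independent given $U_l$. So
are $X_1$ and $X_2$. By Lemma~\ref{lem:KB}, the two conditional laws are
almost surely Gaussian with equal covariance matrices. These two random
matrices are independent, so they equal a constant matrix $B_l$. The law
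of total covariance gives $B\in\cA$, and thus $s^*(S)=\Psi(B)$.

We next show that $A=B$. Let $X_A,X_B$ be independent zero-mean Gaussian
superposition inputs of covariance $S$, with conditional covariance
matrices $A_l$ and $B_l$ given their outer layers. Let $U_l$ collect these
outer layers of both inputs. For small $\theta$, put
\begin{align}
X'=X_A\cos\theta+X_B\sin\theta,\qquad X''=-X_A\sin\theta+X_B\cos\theta
\end{align}
Given $U_l$, the covariance matrix of $X'$ is $A_l+O(\theta^2)$, and its
cross-covariance with $X''$ is $(B_l-A_l)\sin\theta\cos\theta$. Hence the
matrices $A_l'={\rm Cov}(X'|U_l')$, which form a chain in $\cA$, satisfy
$A_l'=A_l+O(\theta^2)$. Stationarity gives
$\Psi(A')\leq\Psi(A)+O(\theta^4)$. Moreover,
$I(Y'_{\Phi_l};Y''_{\Theta_l}|U_l)\geq c_0\theta^2\|B_l-A_l\|^2$ for some
$c_0>0$. Thus, (\ref{sub}) yields
\begin{align}
\Psi(A)+\Psi(B)\leq\Psi(A)+O(\theta^4)+s^*(S)
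-c_0\theta^2\sum_l(\nu_{l+1}-\nu_l)\|B_l-A_l\|^2
\end{align}
Dividing by $\theta^2$ and letting $\theta\to0$ gives $A=B$.

Finally, assume that $\nu_l\geq\nu_{l+1}$ for some $l$. If $\nu_l>0$, then
\begin{align}
2\nabla_{A_l}F=\sum_j\nu_{lj}(A_l+\Sigma_{lj})^{-1}
-\sum_k\nu_{l+1,k}(A_l+\Sigma_{l+1,k})^{-1}\succ0
\end{align}
since (\ref{pairwise}) is strict, and stationarity forces $A_l=A_{l+1}$.
If $\nu_l=0$, then $F$ does not depend on $A_l$, and we may set
$A_l=A_{l+1}$. Now delete group $l+1$. The smaller channel satisfies the
hypothesis of Theorem~\ref{thm:cap}, and its function $F$ is the
restriction of ours to the chains with $A_l=A_{l+1}$. Hence $A$ is
stationary for it. In the smaller channel, group $l$ can be given the rate
$R_l+R_{l+1}$, because its members can simulate a receiver of group $l+1$.
This does not decrease the weighted sum of rates, so the induction
hypothesis completes the proof. \hfill$\Box$

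\medskip
We now prove Theorem~\ref{thm:cap}. Given $(R_1,\ldots,R_L)\in\cC$, let
$A\in\cA$ maximize $\min_{l,j}[r_{lj}(A)-R_l]$. No feasible direction has a
positive derivative for all the terms that attain the minimum. By the
minimax theorem, there is therefore a probability vector $(\nu_{lj})$,
supported on these terms, for which $A$ is stationary.
Lemma~\ref{lem:stat} gives
\begin{align}
\min_{l,j}\,[r_{lj}(A)-R_l]=F(A)-\sum_l\nu_lR_l\geq0
\end{align}
which means that $(R_1,\ldots,R_L)\in\cG$.

\section{Proof of Theorem~\ref{thm:class}}

\subsection{A Bound for Gaussian Inputs}
\label{sec:bound}

Both of our examples are built from matrices $P_j,Q_k$ and positive
weights $\lambda_j,\mu_k$ such that
\begin{align}
P_j\succ Q_k\succ0\ \text{ for all }j,k,\qquad
\sum_j\lambda_jP_j=\sum_k\mu_kQ_k=I \label{data}
\end{align}
Let $\lambda=\sum_j\lambda_j$ and $\mu=\sum_k\mu_k$. For a real
$n\times n$ matrix $B$, not necessarily symmetric, define
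\begin{align}
q(B)=\sum_j\lambda_j\tr(P_jBP_jB^\top)-\sum_k\mu_k\tr(Q_kBQ_kB^\top)
\end{align}
For a symmetric $mn\times mn$ matrix $B$, define
\begin{align}
\phi(B)=\sum_j\lambda_j\log|I+P_jB|-\sum_k\mu_k\log|I+Q_kB|
\end{align}
where $P_j,Q_k$ stand for $I_m\otimes P_j$ and $I_m\otimes Q_k$.

\begin{Lem}\label{lem:gauss}
If $q$ is positive definite on symmetric matrices, then there is an $a>0$
such that $\phi(B)\leq0$ for $m=1$ and all $B\succeq-aI$. If $q$ is
positive definite on all matrices, then this holds for every $m$, with $a$
independent of $m$.
\end{Lem}

\noindent\emph{Proof.} By (\ref{data}), there is a $\rho<1/\lambda$ with
$Q_k\preceq\rho I$ for all $k$, and hence $\mu>\lambda$. Choose $p$ with
$P_j\preceq pI$ for all $j$, and let $ap<(1-\lambda\rho)/2$. With $B_+$
denoting the positive part of $B$, we have
$\phi(B)=(\lambda-\mu)\log|I+B_+|+O(1)$ for fixed $m$. Thus $\phi$ has a
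maximizer $B$ on the set $B\succeq-aI$.

Suppose that the largest eigenvalue $b$ of $B$ is positive, with unit
eigenvector $v$. Then
\begin{align}
\frac1{1+\rho b}&\leq\sum_k\mu_kv^\top(Q_k^{-1}+B)^{-1}v \label{g1}\\
&=\sum_j\lambda_jv^\top(P_j^{-1}+B)^{-1}v \label{g2}\\
&\leq\frac1{1-ap}\sum_j\lambda_j\frac{v^\top P_jv}{1+b\,v^\top P_jv}
\label{g3}\\
&\leq\frac1{(1-ap)(1+b/\lambda)} \label{g4}
\end{align}
where (\ref{g1}) uses $B\preceq\rho bQ_k^{-1}$, (\ref{g2}) is the
first-order condition in the direction $vv^\top$, (\ref{g3}) uses
$P_j^{-1}+B\succeq(1-ap)(P_j^{-1}+bvv^\top)$, and (\ref{g4}) is Jensen's
inequality. Rearranging gives $b\leq2ap\lambda/(1-\lambda\rho)$.
Consequently, all eigenvalues of $B$ are $O(a)$, uniformly in $m$. The
linear term of $\phi$ vanishes by (\ref{data}), so Taylor's formula gives
\begin{align}
\phi(B)\leq-\frac12\sum_{i,i'=1}^m q(B_{ii'})+Ca\|B\|^2
\end{align}
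where $B_{ii'}$ are the $n\times n$ blocks of $B$, and $C$ does not depend
on $m$. Under either hypothesis, this is nonpositive for small $a$.
\hfill$\Box$

\medskip
With $a$ as in this proof, and a single matrix $0\prec A\preceq aI$,
consider the pairwise degraded channel
\begin{align}
\Sigma_{1j}=P_j^{-1}-A,\qquad\Sigma_{2k}=Q_k^{-1}-A,\qquad S=A+I
\label{chan}
\end{align}
The choice $A_1=A$ gives the rates $-\frac12\log|I-AP_j|$ and
$\frac12\log|I+Q_k|$. We will arrange that these do not depend on $j$ and
$k$, and we denote them by $R_1^*$ and $R_2^*$. In (\ref{spacetime}), we
have $|K'+I_m\otimes\Sigma_{2k}|\leq|S+\Sigma_{2k}|^m$. Taking
$B=K-I_m\otimes A$ in Lemma~\ref{lem:gauss}, we obtain
\begin{align}
\lambda R_1+\mu R_2\leq\lambda R_1^*+\mu R_2^* \label{line}
\end{align}
This holds on $\cG_{\rm ts}$ under the first hypothesis of the lemma,
because $\phi$ is additive over diagonal blocks. It holds on $\cG_\infty$
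under the second.

\subsection{Two Strong and Three Weak Receivers}

Our aim is to make $q$ positive definite on symmetric matrices, but
negative at some antisymmetric matrix $\Omega$. Such an $\Omega$ cannot
perturb the covariance matrix of one channel use, but it can serve as the
cross-covariance of two.

Regard $H=(\mathbb{C}^2)^5$ as a real Euclidean space, and let
$\Pi_1,\Pi_2,\Pi_3$ be the projections of $\mathbb{R}^{60}=H^3$ onto its
three factors. Choose distinct numbers $\zeta_i$, $i\in\mathbb{Z}_5$, close
to $e^{2\pi\sqrt{-1}/3}$. Let $(z_{i1},z_{i2},z_{i3})$ be a multiple of
$(1,\zeta_i,-1-\zeta_i)$ with $z_{i1}z_{i2}z_{i3}=1$. Let $Z_k$ be the
operator on $H$ that multiplies the $i$th copy of $\mathbb{C}^2$ by
$z_{ik}$, so that $Z_1+Z_2+Z_3=0$ and $Z_1Z_2Z_3=I$. Define
\begin{align}
\Lambda&=\{(x_i,\,x_{i-1}+x_{i+1})_{i\in\mathbb{Z}_5}:
x\in\mathbb{C}^5\}\subset H\\
F_1&=\{(v,v,v):v\in H\}\\
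F_2&=F_1+\{(Z_2y,-Z_1y,0):y\in\Lambda\}\\
F_3&=\{u\in H^3:Z_1u_1+Z_2u_2+Z_3u_3=0\}
\end{align}
Then $F_1\subset F_2\subset F_3$. Let $E_1,\ldots,E_4$ be the orthogonal
projections onto $F_1$, $F_2\cap F_1^\perp$, $F_3\cap F_2^\perp$ and
$F_3^\perp=\{(\bar Z_1v,\bar Z_2v,\bar Z_3v):v\in H\}$. Since
$|z_{i1}|,|z_{i2}|,|z_{i3}|$ are as close to $1$ as we wish, we may assume
\begin{align}
\Pi_kE_1\Pi_k=\tfrac13\Pi_k,\qquad\Pi_kE_4\Pi_k\preceq0.35\,\Pi_k
\label{angles}
\end{align}
We identify matrices with real bilinear forms. Call $B$ \emph{admissible}
if it commutes with each $\Pi_k$, and $E_xBE_y=0$ whenever $x+y\leq4$. The
latter condition says that $B$ vanishes on $F_1\times F_3$,
$F_3\times F_1$ and $F_2\times F_2$.

\begin{Lem}\label{lem:forms}
There is a nonzero admissible antisymmetric matrix $\Omega$. There is no
nonzero admissible symmetric matrix.
\end{Lem}

\noindent\emph{Proof.} Let $\beta$ be a direct sum of five complex
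bilinear forms on $\mathbb{C}^2$, and put
$B_\beta(u,u')={\rm Re}\sum_k\beta(Z_ku_k,u_k')$. This form vanishes on
$F_1\times F_3$ and $F_3\times F_1$. At the pair $(Z_2y,-Z_1y,0)$,
$(Z_2y',-Z_1y',0)$, it equals
\begin{align}
{\rm Re}\,\beta\big(Z_1Z_2(Z_1+Z_2)y,y'\big)=-{\rm Re}\,\beta(y,y')
\end{align}
Since $\Lambda$ is a complex subspace, $B_\beta$ is admissible if and only
if $\beta$ vanishes on $\Lambda\times\Lambda$. This is the case when each
of the five forms is the determinant, which gives $\Omega$.

Now let $B(u,u')=\sum_kB_k(u_k,u_k')$ be admissible and symmetric. Since
it vanishes on $F_1\times F_3$, we have $B_k(v,u)=B_1(v,Z_1^{-1}Z_ku)$.
The symmetry of $B_1$ and $B_2$ gives $B_1(Zv,u)=B_1(v,Zu)$ for
$Z=Z_1^{-1}Z_2$, and hence for every real polynomial in $Z$. The ten
numbers $\zeta_i,\bar\zeta_i$ are distinct, so these polynomials multiply
the five copies of $\mathbb{C}^2$ by arbitrary complex scalars. Thus the
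copies are $B_1$-orthogonal, and on each of them $B_1$ is the real part of
a symmetric complex bilinear form. It follows that $B=B_\beta$ for a
symmetric $\beta$. Its vanishing on $\Lambda$ is a polynomial identity
\begin{align}
\sum_{i\in\mathbb{Z}_5}\big[a_ix_i^2+b_ix_i(x_{i-1}+x_{i+1})
+c_i(x_{i-1}+x_{i+1})^2\big]=0
\end{align}
where $a_i,b_i,c_i$ are the coefficients of $\beta$. The coefficient of
$x_{i-1}x_{i+1}$ gives $c_i=0$. That of $x_ix_{i+1}$ gives
$b_i+b_{i+1}=0$, so $b_i=0$ because $5$ is odd. Then $a_i=0$, and $B=0$.
\hfill$\Box$

\medskip
For small $\epsilon>0$, let
$(t_1,\ldots,t_4)=(\epsilon^{-8},\epsilon^{-5},\epsilon^{-2},-3/5)$,
$T=\sum_xt_xE_x$ and $\tau=1+3\epsilon/8$. Set
\begin{align}
P_1=I+T,\quad P_2=I-\epsilon^9T,\quad Q_k=\frac{\Pi_k}{\tau},\quad
(\lambda_1,\lambda_2)=\frac{(\epsilon^9,1)}{1+\epsilon^9},\quad\mu_k=\tau
\end{align}
The two sums in (\ref{data}) equal $I$. By (\ref{angles}), the largest
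eigenvalue of $\Pi_kP_1^{-1}\Pi_k$ is at most $7/8+\epsilon^2$, and that
of $\Pi_kP_2^{-1}\Pi_k$ is $1+\epsilon/3+O(\epsilon^2)$. Both are less
than $\tau$, which is equivalent to $P_j\succ Q_k$. Furthermore,
\begin{align}
q(B)=\|B\|^2-\frac1\tau\sum_k\|\Pi_kB\Pi_k\|^2
+\sum_{x,y}\epsilon^9t_xt_y\|E_xBE_y\|^2
\end{align}
As $\epsilon\to0$, the coefficient $\epsilon^9t_xt_y$ tends to $+\infty$
if $x+y\leq4$. It equals $-3\epsilon/5$ if $\{x,y\}=\{1,4\}$, and it is
$O(\epsilon^2)$ in the remaining cases. If there were symmetric matrices
of norm one with $q(B)\leq0$ for arbitrarily small $\epsilon$, a limit
point of them would be admissible, contradicting Lemma~\ref{lem:forms}.
Hence $q$ is positive definite on symmetric matrices for small $\epsilon$.
On the other hand, (\ref{angles}) gives
$\|E_4\Omega E_1\|^2=\|\Omega E_1\|^2=\|\Omega\|^2/3$, so that
\begin{align}
q(\Omega)=\Big(\frac38-\frac25\Big)\epsilon\|\Omega\|^2+O(\epsilon^2)<0
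\end{align}
Fix such an $\epsilon$. To make $Q_k$ invertible, replace it by
$(\Pi_k+\eta I)/\tau$, and $\mu_k$ by $\tau/(1+3\eta)$. For small
$\eta>0$, all the strict inequalities persist, and (\ref{data}) holds.

The $Q_k$ have the same spectrum, so $R_2^*$ is well defined. Since $T$ is
indefinite, the function
\begin{align}
\log|I-AP_1|-\log|I-AP_2|=-(1+\epsilon^9)\tr(AT)+O(\|A\|^2)
\end{align}
takes both signs on the connected set $0\prec A\preceq aI$. We use a zero
of it in (\ref{chan}). Then $R_1^*$ is well defined, and (\ref{line})
holds on $\cG_{\rm ts}$.

We now evaluate (\ref{spacetime}) for $m=2$, $K'=I_2\otimes S$ and
\begin{align}
K=\begin{pmatrix}A+\delta^2D&\delta\Omega\\
\delta\Omega^\top&A+\delta^2D\end{pmatrix}
\end{align}
where $D$ is symmetric and $\delta$ is small. With
$d(P)=2\tr(PD)-\tr(P\Omega P\Omega^\top)$, the rates of the individual
receivers are
\begin{align}
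R_1^*+\tfrac14\delta^2d(P_j)+o(\delta^2)\qquad\text{and}\qquad
R_2^*-\tfrac14\delta^2d(Q_k)+o(\delta^2)
\end{align}
The matrices $P_1,Q_1,Q_2,Q_3$ are linearly independent, because $P_1$ has
four distinct eigenvalues. So we can choose $D$ with $d(P_1)=\gamma$ and
$d(Q_k)=-\gamma$, for any $\gamma>0$. Since
\begin{align}
\sum_j\lambda_jd(P_j)-\sum_k\mu_kd(Q_k)=-q(\Omega)>0
\end{align}
we also have $d(P_2)>0$ when $\gamma$ is small. Thus $\cG_\infty$ contains
a pair with $R_1>R_1^*$ and $R_2>R_2^*$. By (\ref{line}), this pair is not
in $\cG_{\rm ts}$.

\subsection{Extension to Arbitrary Group Sizes}

Suppose that $J_l\geq2$ and $J_{l+1}\geq3$. Use the channel above for
groups $l$ and $l+1$, repeating receivers as needed. Give the other groups
multiples of $I$ as noise covariance matrices so that (\ref{pairwise})
holds, and set their rates to zero. The pair found above remains
achievable. It does not give a point of $\cG$, since replacing $A_{l-1}$
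by $0$ and $A_{l+1}$ by $S$ would place it in the two-group Gaussian
region.

If there is no such $l$, then for each $l<L$ either $J_{l+1}\leq2$, or
$J_l=1$ and $\Sigma_{l1}$ is a fictitious receiver. Hence
Theorem~\ref{thm:cap} applies, and Theorem~\ref{thm:class} follows.

\section{Proof of Theorem~\ref{thm:gap}}

\subsection{The Upper Bound on the Loss}

We enhance the channel, as in~\cite{WSS}, until it has fictitious
receivers. We choose them by the maximum determinant criterion
of~\cite{KW}. Set $\Sigma_0^*=0$. For $l=1,\ldots,L-1$, let
$D_j=\Sigma_{lj}-\Sigma_{l-1}^*$, let $D$ have the largest determinant in
the convex hull of the $D_j$, and set $\Sigma_l^*=\Sigma_{l-1}^*+D$. Then
$\Sigma_l^*$ is a convex combination of the $\Sigma_{lj}$. Therefore,
$\Sigma_l^*\prec\Sigma_{l+1,k}$, and $D_j\succ0$ at every stage.

The optimality of $D$ gives $\tr(D^{-1}D_j)\leq n$. Let
$\sigma_1,\ldots,\sigma_n$ be the eigenvalues of $D^{-1/2}D_jD^{-1/2}$,
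and obtain $\tilde D_j$ from $D_j$ by replacing each $\sigma_i$ with
$\min(\sigma_i,1)$. Then $\tilde D_j\preceq D_j$, $\tilde D_j\preceq D$,
and
\begin{align}
\log\frac{|D_j|}{|\tilde D_j|}=\sum_i(\log\sigma_i)^+
\leq\sum_i\frac{\sigma_i}{e}\leq\frac ne \label{loss}
\end{align}
Replace $\Sigma_{lj}$ by $\tilde\Sigma_{lj}=\Sigma_{l-1}^*+\tilde D_j$ for
$l<L$, and leave group $L$ unchanged. The new channel is less noisy and
has the fictitious receivers $\Sigma_l^*$. By Theorem~\ref{thm:cap}, its
Gaussian region contains $\cC$. For $l<L$, its rates satisfy
\begin{align}
\tilde r_{lj}(A)-r_{lj}(A)
\leq\frac12\log\frac{|A_{l-1}+\Sigma_{lj}|}{|A_{l-1}+\tilde\Sigma_{lj}|}
\leq\frac12\log\frac{|D_j|}{|\tilde D_j|}\leq\frac n{2e}
\end{align}
where the second inequality holds because $|C+D_j|/|C+\tilde D_j|$ is
nonincreasing in $C\succeq0$, and the third is (\ref{loss}). This proves
part (a).

\subsection{A Channel That Needs Non-Gaussian Inputs}

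Consider a triangle with vertices $1,2,3$. To each vertex $i$ we attach
the space $H_i=\mathbb{R}^{16}\otimes\mathbb{R}^{16}$, with one factor for
each incident edge. A standard basis vector of $H_i$ thus assigns a label
$x_{\{i,i'\}}\in\{1,\ldots,16\}$ to each of these two edges. All matrices
below are block diagonal on $\mathbb{R}^{768}=H_1\oplus H_2\oplus H_3$.

Let $u_1,\ldots,u_{16}$ be an orthonormal basis of $\mathbb{R}^{16}$ with
entries $\pm1/4$. A weak receiver $k$ is a choice of a label $k_f$ for
each of the three edges $f$. The $i$th block of $Q_k$ is the projection
onto the vector $\bigotimes_{f\ni i}u_{k_f}$, and $\mu_k=1/16$.

A strong receiver $j$ is a choice of a label $j_{ii'}$ for each of the six
ordered pairs of distinct vertices, subject to $j_{ii'}\neq j_{i'i}$. The
matrix $P_j$ is diagonal, and for a large number $M$, its entry at the
basis vector $x$ of $H_i$ is
\begin{align}
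P_j(x)=\begin{cases}
M&\text{if } x_{\{i,i'\}}=j_{ii'}\text{ for both }i'\neq i\\
1/8&\text{if } x_{\{i,i'\}}=j_{i'i}\text{ for some }i'\neq i\\
32&\text{otherwise}
\end{cases}
\end{align}
In each block, these values occur $1$, $31$ and $224$ times. Let $\bar p$
be the mean entry, and let the $\lambda_j$ be equal with sum $1/\bar p$.
By symmetry, the two sums in (\ref{data}) equal $I$. The mean of the
reciprocal entries is $(255+1/M)/256<1$. This mean is the value of the
quadratic form $P_j^{-1}$ at $\bigotimes_{f\ni i}u_{k_f}$, so
$P_j\succ Q_k$.

We first show that $q$ is positive definite on all matrices. This means
that
\begin{align}
\sum_j\lambda_jP_j\otimes P_j\succ\sum_k\mu_kQ_k\otimes Q_k
\label{second}
\end{align}
on each $H_i\otimes H_{i'}$. If $i\neq i'$, the left side is at least
$I/8$. The right side is at most $I/16$, because the projections
$Q_k\otimes Q_k$ are mutually orthogonal there. If $i=i'$, the right side
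is at most $I$, and the left side is diagonal. For a uniformly chosen $j$,
we have $P_j(x)=M$ with probability $1/256$. Given this event,
$P_j(x')\geq32$ with probability at least $13/15$, for any $x'$. Hence
each diagonal entry is at least
$\frac{M}{256\bar p}\cdot32\cdot\frac{13}{15}$, which exceeds $1$ for
large $M$. This proves (\ref{second}).

We next show that the comparison is reversed at the third order. Let
$\psi\in H_1\otimes H_2\otimes H_3$ be the unit vector whose entries equal
$1/64$ where the two ends of every edge carry the same label, and $0$
elsewhere. For a matrix $P$ with blocks $P^{(i)}$, define
\begin{align}
w(P)=\psi^\top\big(P^{(1)}\otimes P^{(2)}\otimes P^{(3)}\big)\psi
\end{align}
Then $w(Q_k)=16^{-3}$ and $\tr Q_k=3$. The number $w(P_j)$ is the mean,
over all labelings of the three edges, of a product of three entries. If
one of these entries is $M$, the other two are $1/8$. Hence
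$w(P_j)\leq3M/(256\cdot64)+32^3$, while $\tr P_j\geq3M$. With $t=1/14000$
and $M$ large, we get
\begin{align}
w(P_j)<t\tr P_j,\qquad w(Q_k)>t\tr Q_k \label{third}
\end{align}
Now add $\eta I$ to every $Q_k$, and rescale the $\mu_k$ to restore
(\ref{data}). For small $\eta>0$, all the strict inequalities persist.
Take $A=aI$ in (\ref{chan}). The $P_j$ have a common spectrum, and so do
the $Q_k$. Thus $R_1^*,R_2^*$ are well defined, and (\ref{line}) holds on
$\cG_\infty$.

We now construct the input. For a large radius $b$, define the bounded
function
\begin{align}
f(x)=a^{-3}\,\psi^\top\big(x^{(1)}\otimes x^{(2)}\otimes x^{(3)}\big)\,
1\{|x|\leq b\}
\end{align}
Let $G$ be zero-mean Gaussian with covariance $(a+t\delta^2)I$, where
$\delta$ is small, and let $\xi$ be a uniform random sign. Given $\xi$,
let $X_0$ have density $1+\xi\delta f$ with respect to the law of $G$. The
function $f$ is odd in each of the three blocks. Therefore, this is a
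probability density, and it leaves the first two moments unchanged. For
noise $N$ of covariance $P^{-1}-aI$, with $P$ one of the $P_j$ or $Q_k$,
put $\hat f=\E[f(G)|G+N]$. Then
\begin{align}
h(X_0+N|\xi)&=g(P^{-1}+t\delta^2I)
-\E\big[(1+\xi\delta\hat f)\log(1+\xi\delta\hat f)\big] \label{rel}\\
&=g(P^{-1})+\frac{\delta^2}2\big[t\tr P-w_b(P)\big]+o(\delta^2)
\label{expand}
\end{align}
where (\ref{rel}) holds because, with equal covariances, the entropy
deficit is the relative entropy, and $w_b(P)$ in (\ref{expand}) denotes
$\E[\hat f^2]$ at $\delta=0$. At $\delta=0$, the three blocks of $(G,N)$
are independent, and $\E[G/a\,|\,G+N]=P(G+N)$ has covariance $P$. As
$b\to\infty$, $f(G)$ converges in mean square to the untruncated
polynomial. Hence $w_b(P)\to w(P)$, and we can fix $b$ so that
(\ref{third}) holds with $w_b$ in place of $w$.

Let $G'$ be an independent zero-mean Gaussian vector with covariance
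$(1-t\delta^2)I$, and set $X=X_0+G'$ and $U=(\xi,G')$. Averaging over
$\xi$ shows that $X$ is exactly Gaussian with covariance $S$. By
(\ref{third}) and (\ref{expand}), for small $\delta$ there is a $c_1>0$
such that
\begin{align}
I(X;Y_{1j}|U)\geq R_1^*+2c_1,\qquad I(U;Y_{2k})\geq R_2^*+2c_1
\end{align}
for all $j,k$. Superposition coding with this input thus achieves
$(R_1^*+2c_1,R_2^*+2c_1)$.

Finally, take $n/768$ parallel copies of this channel, with the block
diagonal covariance constraint. A Gaussian scheme of length $m$ for the
copies is a Gaussian scheme of length $mn/768$ for one copy. By
(\ref{line}), the pair $\frac n{768}(R_1^*+c_1,R_2^*+c_1)$ lies outside
$\cG_\infty$, whereas $\frac n{768}(R_1^*+2c_1,R_2^*+2c_1)$ lies in $\cC$.
This proves part (b) with $c=c_1/768$.

\section{Conclusions}

We determined the group sizes for which pairwise degradedness alone makes
Gaussian superposition coding optimal on the real aligned compound MIMO
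broadcast channel, for every number of antennas. Two weak receivers can
take the place of a fictitious receiver in the converse, and three cannot.
In general, the loss is at most $n/(2e)$ nats per message, and a loss of
order $n$ can remain after all Gaussian correlations over time are
allowed. We did not attempt to minimize the dimensions of the examples.
The best constant in the gap, and the exact capacity region for two strong
and three weak receivers, are left open.

\appendix
\section{Proof of Lemma~\ref{lem:exist}}
\label{app}

For a Polish space $\cM$, let $\cP(\cM)$ be the space of its probability
measures, with the weak topology. Call $(\cM,\kappa,f)$ \emph{regular} if
$\kappa:\cM\to[0,\infty]$ has compact sublevel sets, $f$ is continuous on
each of them, and $|f|\leq C\log(2+\kappa)$ for some $C$.

If $(\cM,\kappa,f)$ is regular, then so is
$(\cP(\cM),\int\kappa\,d\pi,\int f\,d\pi)$. Indeed, compactness follows
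from Prokhorov's theorem and the lower semicontinuity of $\kappa$, and the
growth bound follows from Jensen's inequality. For continuity, extend $f$
from $\{\kappa\leq b\}$ to a continuous function $f_b$ on $\cM$, bounded
by $C\log(2+b)$. Then
\begin{align}
\int|f-f_b|\,d\pi\leq\frac{2C\log(2+b)}{b}\int\kappa\,d\pi
\end{align}
so $\int f\,d\pi$ is a uniform limit of continuous functions on each
sublevel set.

Let $\cM_1=\cP(\mathbb{R}^n)$, and let $\kappa_1$ be the second moment.
Each output entropy, as a function of the input law, forms a regular
triple with $(\cM_1,\kappa_1)$. The growth bound comes from
$g(\Sigma)\leq h(X+N)\leq g(\kappa_1I+\Sigma)$. Under weak convergence of
the inputs, the output densities $p$ are uniformly bounded and converge
pointwise. They also satisfy
\begin{align}
|p(y)\log p(y)|\leq C'(1+|y|)p(y)+e^{-|y|/2}
\end{align}
so the tails of the entropy integral are uniformly small when $\kappa_1$
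is bounded. This gives continuity.

Now define $\cM_{l+1}=\cP(\cM_l)$. Each $\pi\in\cM_l$ has an iterated
mixture $\bar\pi\in\cP(\mathbb{R}^n)$, which depends continuously on
$\pi$. Write $s_l(\bar\pi)$ for the unconditional value of $s_l$ at this
input law, with $s_L=0$. Starting from $f_1=s_1$, set
\begin{align}
\kappa_{l+1}(\pi)=\int\kappa_l\,d\pi,\qquad
f_{l+1}(\pi)=\int f_l\,d\pi+s_{l+1}(\bar\pi)
\end{align}
Since $\kappa_l(\pi)=\kappa_1(\bar\pi)$, every triple
$(\cM_l,\kappa_l,f_l)$ is regular by induction.

An input $X$ and a nested $\bU$ determine $\pi_1={\rm Law}(X|U_1)$ and
$\pi_{l+1}={\rm Law}(\pi_l|U_{l+1})$, where $U_L$ is constant. By the
tower property, $\bar\pi_L$ is the law of $X$, and $s(X|\bU)=f_L(\pi_L)$.
Conversely, every $\pi_L\in\cM_L$ arises in this way: draw
$\pi_{L-1},\ldots,\pi_1,X$ successively, each from the preceding measure,
and take $U_l=(\pi_l,\ldots,\pi_{L-1})$. The constraint
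$\int xx^\top d\bar\pi_L\preceq S$ defines a closed subset of the compact
set $\{\kappa_L\leq\tr S\}$. Therefore, $f_L$ attains its maximum on it.

\end{document}
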